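# A Perimeter Criterion for High-Gain Extremum Seeking Navigation in Steady Multimodal Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar robot moves at speed $\bar v$, and its heading is $\mu$ times the gap between the measured field value and a ramp of slope $\nu$. We study this law in a generic smooth steady field that decays at infinity and has finitely many critical points. We let $\mu\to\infty$ with $R=\bar v/(\mu\nu)$ fixed and take the initial heading uniformly at random. For almost every $R$ and starting point, with probability tending to one, the robot climbs a hill where its isolines are longer than $2\pi R$ and descends it where they are shorter. It therefore comes within $2\pi R$ of a given peak if all other hills have perimeter below $2\pi R$, whatever their heights. A hill of larger perimeter is a trap. For a random starting point, we also find the probabilities with which the robot chooses its way at the first saddle. They differ from the classical flux rule for separatrix crossing.

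## 1 Introduction

A robot that seeks the source of an environmental field with a single point sensor may be misled by local maxima. Reflections, secondary emitters and local deposits produce false peaks, which can be narrow and yet higher than the source. It is therefore important to know which peaks can capture a given navigation law.

Most convergence results exclude this difficulty by assuming a single critical point; see [1] and, for recent examples, [7, 8]. The main way to admit local extrema is a large dither [3, 4, 5]. The averaged system then follows the gradient of a spatial average of the field (see also [6]), and convergence depends on this average having no misleading extrema. Averaging is linear in the field. So it does not remove a sufficiently tall false peak, however narrow that peak is.

This paper considers the law of Matveev, Hoy and Savkin [1], in which the heading equals $\mu$ times the difference between the measurement and a ramp of slope $\nu$. Equations of the same form appear in bounded extremum seeking [2], where they are studied by high-frequency averaging. For steady unimodal fields, convergence is proved in [1] for small $\nu$ and large $\mu$. One of its conditions is that the isolines have radius of curvature greater than $R=\bar v/(\mu\nu)$, where $\bar v$ is the speed. We ask which hills this robot climbs when there are many of them.

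The answer is that the law measures perimeters. We take a generic smooth steady field, fix a generic $R$, and let $\mu\to\infty$. With a random initial heading, the robot circles along isolines, and its level drifts at the rate $\nu(1-2\pi R/L)$ on a hill isoline of length $L$. We prove that this description persists through any number of saddles, with probability tending to one. It follows that false hills of perimeter less than $2\pi R$ cannot hold the robot, and that this threshold is sharp. No assumption is made on their heights or on any average of the field.

The closest mathematical work concerns averaging on the tree of level curves of a perturbed Hamiltonian system [10, 11] and capture at a separatrix [9]. We borrow from that theory the lap-by-lap analysis and the idea of reading capture probabilities from the level at which a saddle is approached. Its theorems do not apply here. Our system is three-dimensional and singularly perturbed, and its reduction to a planar flow fails near saddles. The outcome is also different. In [9], capture probabilities are proportional to the level gains per lap, which here are $L_j-2\pi R$ for two hills of perimeters $L_1,L_2>2\pi R$. The correct weights turn out to be $L_j-\pi R$.

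The results are asymptotic and give no explicit lower bound on $\mu$. Measurement noise and moving fields are not treated.

Section 2 states the problem. Section 3 solves a sample case that governs the passage of saddles. The main results are in Section 4, examples are in Section 5, and Section 6 contains the proofs.

## 2 Problem Setup and the Control Algorithm

The plane carries an unknown steady field $D(\mathbf r)$. The robot starts at $\mathbf r_{\rm in}$ and measures only $d(t)=D[\mathbf r(t)]$. The law of [1] is
$$
\dot{\mathbf r}=\bar v\,\vec e(\theta),\qquad \theta=\mu\,[d(t)-\nu t-d_*],\qquad \vec e(\theta):=(\cos\theta,\sin\theta)^\top . \tag{2.1}
$$
We fix a length $R>0$, put $\nu:=\bar v/(\mu R)$, and let $\mu\to\infty$. The offset $d_*$ only sets the initial heading. It is drawn uniformly from $[0,2\pi/\mu]$, so that $\theta(0)$ is uniform modulo $2\pi$. The motion is then deterministic.

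By (2.1), the increments over any piece of the trajectory satisfy
$$
\mu\,\Delta d=\frac{\text{distance traveled}}{R}+\Delta\theta . \tag{2.2}
$$
Thus a clockwise lap of length $L$ raises the field value by $(L-2\pi R)/(\mu R)$. This identity is the source of the perimeter criterion. The main work is to control the robot near saddles, where it stops following isolines.

## 3 Sample Behavior at a Quadratic Saddle

After a rotation of the axes, any nondegenerate indefinite quadratic form can be written as
$$
Q(z)=c\,z_2\,(z_1\sin\alpha-z_2\cos\alpha),\qquad c>0,\quad \alpha\in(0,\pi). \tag{3.1}
$$
Magnifying a neighborhood of a saddle by the factor $\sqrt\mu$ will reduce (2.1) to
$$
z'=\vec e(\theta),\qquad \theta'=\langle\nabla Q(z);\vec e(\theta)\rangle , \tag{3.2}
$$
where the prime denotes $d/ds$. A robot that arrives along the negative $z_1$-axis can continue along the other line of $\{Q=0\}$. To do so, it turns right through the signed angle $\Delta_+:=\alpha-\pi$ or left through $\Delta_-:=\alpha$.

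**Theorem 3.1.** *Let a solution of (3.2) satisfy $\theta\to0$ and $Q(z)\to u\ne0$ as $s\to-\infty$. Then $\theta\to\Delta_{\operatorname{sgn}u}$ and $Q(z)\to u+\Delta_{\operatorname{sgn}u}$ as $s\to+\infty$.*

**Proof.** By (3.2), $\theta\equiv Q(z)-u$. Changing the signs of $z_2,\theta,Q$ replaces $\alpha$ by $\pi-\alpha$, so we may assume that $u>0$. Put $g:=z_1\sin\alpha-z_2\cos\alpha$. Then
$$
z_2'=\sin\theta,\qquad \theta'=c\,[\,z_2\sin(\alpha-\theta)+g\sin\theta\,]. \tag{3.3}
$$
As $s\to-\infty$, we have $g\to-\infty$, so $z_2=Q/(cg)$ tends to $0$ from below. Hence $z_2<0$ and $z_2'<0$ at some arbitrarily early times. At these times the solution lies in the set $\{z_2<0,\ -\pi<\theta<0\}$. This set is forward invariant: $z_2$ decreases in it, and (3.3) gives $\theta'<0$ at $\theta=0$ and $\theta'>0$ at $\theta=-\pi$. So $\theta$, $Q$ and $g=Q/(cz_2)$ stay bounded as $s\to+\infty$.

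Suppose that $z_2$ has a finite limit. Then $\theta'$ is bounded, and $\sin\theta=z_2'\to0$ by Barbalat's lemma. By (3.3), $|\theta'|$ has a positive limit, which is impossible for bounded $\theta$.

Thus $z_2\to-\infty$ and $g\to0$. The angle $\psi:=\theta-\Delta_+\in(-\alpha,\pi-\alpha)$ obeys $\psi'=cz_2\sin\psi+o(1)$, and so $\psi\to0$. $\square$

## 4 Navigation in Generic Multimodal Fields

### 4.1 Basic Notations and Field Characteristics

**Assumption 4.1.** The field $D$ is $C^\infty$-smooth. There is $\gamma_{\inf}\in[-\infty,\infty)$ such that $D>\gamma_{\inf}$ everywhere and $D(\mathbf r)\to\gamma_{\inf}$ as $\|\mathbf r\|\to\infty$. There are finitely many critical points, all nondegenerate, and no connected component of a level set contains two of them.

We use the following notations.

- $\rho:=\|\nabla D\|$, and $T$ is the vector $\nabla D/\rho$ rotated through $+\pi/2$. Isolines are oriented by $T$, so that higher values lie on the right.
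- A *contour* is a connected component of a level set, and $C(\mathbf r)$ is the contour through $\mathbf r$. A contour without critical points is *regular*. It is a smooth Jordan curve, and $L$ denotes its length.
- A regular contour is a *hill contour* ($\chi:=1$) if $\nabla D$ points inside it, and a *pit contour* ($\chi:=-1$) otherwise. By Hopf's theorem, $T$ turns through $-2\pi\chi$ along it.
- $G:=L-2\pi R\chi$ is the *gain* of a regular contour.
- $\mathcal T$ is the space of all contours, known as the Reeb tree. Its vertices are the extrema and the saddle contours. Each edge is an annulus filled with regular contours $C_h$, parameterized by the level $h$. One edge runs to infinity. The distance in $\mathcal T$ is the total variation of $h$ along the connecting path.

A saddle contour consists of two loops $\ell_1,\ell_2$. Let $L_j$ be the length of $\ell_j$, and let $\Theta_j$ be the angle through which $T$ turns along it, the corner excluded. Two opposite *arms* of the contour enter the saddle and two leave it. The quadratic part of $D$ has the form (3.1), with the same $\alpha$ for both entering arms.

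Nearby contours turn right at the saddle if they lie above its level, and left if they lie below. By the central symmetry of $Q$, either both loops close up with a right turn ($\kappa:=1$) or both close up with a left turn ($\kappa:=-1$). Three edges meet at this vertex.

- The *single* edges $j=1,2$ consist of contours that tend to $\ell_j$. They lie above the saddle level if $\kappa=1$, and below it if $\kappa=-1$.
- The *double* edge $j=0$ lies on the other side. Its contours tend to $\ell_1\cup\ell_2$.

Let $G_j$ be the limit of $G$ along edge $j$, and put $a_j:=\kappa G_j$.

### 4.2 Assumption on the Tuning and the Limit Motion

**Assumption 4.2.** On each edge, all zeros of $G(h)$ are simple. At each saddle, $G_0,G_1,G_2\ne0$.

By Sard's theorem, this holds for almost every $R>0$. In the slow time $\tau=\nu t$, identity (2.2) suggests the equation
$$
\frac{dh}{d\tau}=\frac{G(h)}{L(h)}=1-\frac{2\pi R\chi}{L(h)} . \tag{4.1}
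$$
An edge is *outgoing* at a saddle if (4.1) points away from the saddle along it, and *incoming* otherwise. So a single edge $j$ is outgoing if and only if $a_j>0$, and the double edge is outgoing if and only if $a_0<0$.

**Lemma 4.1.** *At every saddle,*
$$
\Theta_j+\Delta_\kappa=-2\pi\chi_j\quad(j=1,2),\qquad a_0=a_1+a_2+2\pi R . \tag{4.2}
$$
*If no edge is outgoing, then all three edges consist of hill contours, $\kappa=1$, and $L_1,L_2<2\pi R<L_1+L_2$.*

**Proof.** Pass to the limit in Hopf's theorem along each edge. The single edges give the first relation. The double edge gives $\Theta_1+\Theta_2+2\Delta_{-\kappa}=-2\pi\chi_0$. Since $\Delta_{-\kappa}=\Delta_\kappa+\kappa\pi$, we get $\chi_0=\chi_1+\chi_2-\kappa$, which yields the second relation.

If no edge is outgoing, (4.2) gives $a_1,a_2\in(-2\pi R,0)$. An edge of pit contours has $|a_j|>2\pi R$. Hence $\chi_1=\chi_2=1$, and so $\kappa=\chi_0=1$. The inequalities restate $a_1,a_2<0<a_0$. $\square$

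A saddle contour without outgoing edges is thus a figure eight around two small hills. We call it a *twin summit*.

A *route* is a continuous path $\Gamma:[0,\infty)\to\mathcal T$ that obeys (4.1) on the edges. On arriving at a saddle, it leaves at once along an outgoing edge, or stays forever if there is none.

Equation (4.1) points away from extrema, where $L\to0$, and away from infinity, where $L\to\infty$. Also, a route cannot use an edge of the tree twice. So only finitely many routes start from a given contour. Each of them either tends to a hill contour of length $2\pi R$ or reaches a twin summit in finite time.

A point is *ordinary* if it lies on a regular contour with $G\ne0$. This excludes only finitely many curves and points.

### 4.3 Main Theoretical Results

The first theorem describes the entire maneuver.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, let $\mathbf r_{\rm in}$ be ordinary, and let $\eta>0$. With probability tending to one as $\mu\to\infty$, there are a route $\Gamma$ from $C(\mathbf r_{\rm in})$ and a time $t_*\le\infty$ such that*
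$$
\operatorname{dist}_{\mathcal T}\big(C[\mathbf r(t)],\,\Gamma(\nu t)\big)<\eta\qquad\text{for all } t\in[0,t_*),
$$
*and the following holds.*

*(i) If $\Gamma$ tends to a contour of length $2\pi R$, then $t_*=\infty$, and the robot eventually stays within $O(1/\mu)$ of this contour.*

*(ii) If $\Gamma$ reaches a twin summit at time $\tau_*$, then $|\nu t_*-\tau_*|<\eta$. For all $t\ge t_*$, the robot is within distance $\eta$ of the region bounded by the two loops.*

Now let $\mathbf r^0$ be a local maximizer that is regarded as the source, for example the global one. A hill contour is *false* if it does not enclose $\mathbf r^0$. Put
$$
\Lambda:=\sup\{L(C):\ C\text{ is a false hill contour}\},
$$
with $\Lambda:=0$ if there is no such contour.

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(i) Suppose that $2\pi R>\Lambda$, Assumption 4.2 holds, and $\mathbf r_{\rm in}$ is ordinary. Then there is $\tau_0$, independent of $\mu$, such that with probability tending to one,*
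$$
\|\mathbf r(t)-\mathbf r^0\|<2\pi R\qquad\text{for all }t\ge\tau_0/\nu .
$$
*Moreover, let a false hill contour lie outside this disc and have $\mathbf r_{\rm in}$ in its exterior. The probability that the robot ever touches it tends to zero.*

*(ii) Suppose that $2\pi R<\Lambda$. Then there are false hill contours $C$ and $C'$, with $C$ inside $C'$, such that for all large $\mu$ and all $d_*$, no trajectory that starts inside $C$ ever reaches $C'$.*

The last theorem concerns a saddle with two outgoing edges. By (4.2), the third edge is incoming; let $G_{\rm in}$ be its limit gain. Fix a small $\eta>0$. The robot *takes* the outgoing edge along which it first gets to distance $\eta$ from the saddle in $\mathcal T$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. Let $\mathbf r_{\rm in}$ be random and independent of $d_*$. Suppose that it has a fixed density, concentrated on those contours of the incoming edge from which (4.1) leads to the saddle. If $j$ is an outgoing single edge, then*
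$$
\lim_{\mu\to\infty}\mathbb P\{\text{the robot takes edge }j\}=\frac{|G_j|+\pi R}{|G_{\rm in}|}. \tag{4.3}
$$
*The other outgoing edge is taken with the complementary limit probability.*

**Remark 4.1.** The possible destinations, the threshold $\Lambda$ and the probabilities (4.3) depend only on the oriented isolines. They do not change if the sensor reports $f(D)$, where $f$ is an unknown smooth function with $f'>0$.

## 5 Illustrative Examples

### 5.1 A Source among Narrow Spikes of Arbitrary Height

In the setting of Theorem 4.2(i), take false contours $C_1,\dots,C_n$ of the kind described there. With probability tending to one, the robot reaches the disc around the source without touching any of them. On this event, its trajectory does not depend on the field inside these contours. So the field there may be replaced by spikes of any height, and one value of $\mu$ ensures a prescribed success probability, less than one, for all these fields at once.

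Spatial averaging does not have this property. Let $k\ge0$ be a compactly supported averaging kernel, and let $f\ge0$ be a nonzero bump supported inside $C_1$. For large $H$, the averaged field $k*(D+Hf)$ attains its maximum in the support of $k*f$, that is, at the false peak.

### 5.2 The Choice between Two Hills

Let two hills meet at a figure eight with loops of lengths $L_1<L_2$, and let the robot approach it from below with a random starting point. If $2\pi R<L_1$, formula (4.3) shows that it takes the smaller hill with limit probability
$$
P_1=\frac{L_1-\pi R}{L_1+L_2-2\pi R}.
$$
If $L_1<2\pi R<L_2$, then $P_1=0$ by Theorem 4.1.

The flux rule of [9] would give $G_1/(G_1+G_2)$, which tends to zero as $2\pi R\uparrow L_1$. The true probability has a jump there. For $L_2=2L_1$, it decreases from $1/3$ to $1/4$ as $2\pi R$ grows from $0$ to $L_1$, and then drops to $0$.

## 6 Proofs of Theorems 4.1–4.3

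We choose units in which $\bar v=R=1$, and put $\varepsilon:=1/\mu=\nu$. Then (2.2) reads
$$
\Delta d=\varepsilon\,(\Delta t+\Delta\theta). \tag{6.1}
$$
The letter $K$ denotes various constants independent of $\varepsilon$, and $\varepsilon$ is always assumed small. All motions considered below lie in a fixed compact superlevel set of $D$. Choose $b$ so that $\rho+\|D''\|\le b$ on this set.

### 6.1 Locking onto Isolines

Let $\varphi$ be the polar angle of $T$, and put $\beta:=\theta-\varphi$. Then $\dot d=-\rho\sin\beta$, and so
$$
\dot\beta=-\frac\rho\varepsilon\sin\beta-(1+\dot\varphi),\qquad |1+\dot\varphi|\le\frac b\rho,\qquad|\dot\rho|\le b. \tag{6.2}
$$
The attraction to $\beta=0$ corresponds to the stable heading found in [1] for linear fields. With $\beta$ reduced to $(-\pi,\pi]$, put $Y:=\rho^2|\beta|/\varepsilon$. By (6.2),
$$
\varepsilon\dot Y\le\rho\,(3b-Y/2)\qquad\text{whenever }0<|\beta|\le1. \tag{6.3}
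$$
We say that the robot is *locked* if $\rho^2\ge8b\varepsilon$ and $Y\le8b$. In this case $|\beta|\le8b\varepsilon/\rho^2\le1$. By (6.3), a locked robot stays locked as long as $\rho^2\ge8b\varepsilon$.

**Lemma 6.1.** *(a) Let the robot start at a fixed non-critical point with fixed $\beta(0)=\beta_0\in(-\pi,\pi)$. Then it becomes locked in time $o(1)$, with $d=D(\mathbf r_{\rm in})-\varepsilon\beta_0+o(\varepsilon)$.*

*(b) Let an oriented arc of a contour, from $p$ to $p'$, contain no critical points. A robot that is locked at a point $p+o(1)$ stays locked, follows the arc up to $o(1)$, and crosses any given transversal through $p'$. Meanwhile $d/\varepsilon$ changes by the length of the arc plus the angle through which $T$ turns along it, up to $o(1)$.*

**Proof.** (a) By (6.2), the inequality $|\beta|\le1$ is reached in time $O(\varepsilon)$ and is then maintained. By (6.3), $Y$ falls to $8b$ in a further time $O(\varepsilon|\ln\varepsilon|)$. Over this period $\Delta\theta=-\beta_0+o(1)$, and (6.1) applies.

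(b) Near the arc, $\beta=O(\varepsilon)$, and so $\dot{\mathbf r}=T(\mathbf r)+O(\varepsilon)$. The claim follows from Gronwall's inequality and (6.1). $\square$

The next lemma holds for all trajectories, locked or not.

**Lemma 6.2.** *Let $C$ be a hill contour with $L>2\pi$, and let $C'$ be a slightly lower contour of the same edge. For small $\varepsilon$, a robot on or inside $C$ never reaches $C'$.*

**Proof.** Near $C$, let $\zeta\in\mathbb R/\mathbb Z$ be constant along gradient lines and equal to the normalized arc length on $C$. Then $\|\nabla\zeta\|=1/L$ on $C$. So $\|\nabla\zeta\|<1/(2\pi)$ in a thin closed annulus $U$ around $C$. The function $\varphi+2\pi\zeta$ has a single-valued, hence bounded, branch in $U$.

By (6.2), in $U$ the angle $\beta$ can cross $\pi/2$ modulo $2\pi$ only downwards, and $-\pi/2$ only upwards. So its continuous branch changes by at most $2\pi$. For any time interval spent in $U$, (6.1) now gives
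$$
\Delta d/\varepsilon\ge\Delta t-2\pi|\Delta\zeta|-K\ge-K .
$$
Thus the robot cannot descend more than $K\varepsilon$ below $C$. $\square$

### 6.2 Motion along an Edge

Fix an edge and a compact interval $I$ of its levels. The interval may include saddle ends of the edge, but no other ends. Let $\sigma(h)$ be the minimum of $1$ and the distances from $h$ to the levels of the saddle ends.

On the annulus of the edge, choose a coordinate $\zeta\in\mathbb R/\mathbb Z$ that is constant along gradient lines and increases along $T$. Only finitely many gradient lines tend to a saddle. So we may assume that the section $\Sigma:=\{\zeta=0\}$ meets the saddle contours at non-critical points. Write the arc length on $C_h$ as $dl=m(\zeta,h)\,d\zeta$. Take a continuous branch $\varphi(\zeta,h)$ for $0\le\zeta\le1$, so that $\varphi(1,h)=\varphi(0,h)-2\pi\chi$. The function $\varphi(0,h)$ is smooth up to the ends of $I$.

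For the levels of the edge in or near $I$, we have
$$
\rho^2\ge\frac{\sigma}{K}\ \text{ on }C_h,\qquad \oint_{C_h}\frac{dl}{\rho^2}\le\frac K{\sqrt\sigma},\qquad L\le K,\qquad|\varphi|\le K. \tag{6.4}
$$
Indeed, only neighborhoods of saddles need attention. There, in Morse coordinates, $D=\text{const}+xy$ and $\rho$ is comparable to $\sqrt{x^2+y^2}$. The contour consists of one or two hyperbolic arcs at a distance of order $\sqrt\sigma$ from the origin, and the tangent of each arc stays in a half-plane. This gives (6.4).

Differentiation along the vector field $\partial_h=\nabla D/\rho^2$ shows that
$$
|\partial_h\ln m|\le b/\rho^2,\qquad|\partial_h\ln\rho|\le b/\rho^2,\qquad\text{and hence}\quad |G'|\le K/\sqrt\sigma. \tag{6.5}
$$
When a locked robot crosses $\Sigma$ at level $h$, we put $\hat h:=h-\varepsilon\beta$. Since $\rho$ is bounded below on $\Sigma$, we have $\hat h=h+O(\varepsilon^2)$.

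**Lemma 6.3.** *There is $M$ with the following property. Let the robot be locked on $\Sigma$ at a level $h\in I$ with $\sigma=\sigma(h)\ge M\varepsilon$. Then it stays locked and returns to $\Sigma$ after one lap, during which $|d-h|\le K\varepsilon\le\sigma/2$. Over this lap,*
$$
\Delta t=L(h)+O(\varepsilon/\sqrt\sigma),\qquad\Delta\hat h=\varepsilon G(h)+O(\varepsilon^2/\sqrt\sigma). \tag{6.6}
$$
*Moreover, there is a continuous function $q$ on the open edge such that, uniformly on each set $\{\sigma\ge\delta>0\}$,*
$$
\Delta\hat h=\varepsilon G(h)+\varepsilon^2q(h)+O(\varepsilon^3). \tag{6.7}
$$

**Proof.** Take $K_1>4\sup L+2\sup|\varphi|+2$, and follow the robot while $\zeta\le1$ and $|d-h|\le K_1\varepsilon$. For large $M$, (6.4) shows that it stays locked. By (6.5), the values of $m$ and $\rho$ at $(\zeta,d)$ differ from those at $(\zeta,h)$ by a factor of at most $2$. Since
$$
dt=\frac{m(\zeta,d)}{\cos\beta}\,d\zeta,\qquad\cos\beta>\frac12, \tag{6.8}
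$$
the elapsed time is at most $4L(h)$. Then (6.1) gives $|d-h|<K_1\varepsilon$, and so the lap is completed.

By (6.5) and the locking bound on $\beta$, the fraction in (6.8) equals $m(\zeta,h)[1+O(\varepsilon/\rho^2(\zeta,h))]$. Together with (6.4), this proves the first formula in (6.6). The second follows from (6.1), which takes the form
$$
\Delta\hat h=\varepsilon\,[\Delta t-2\pi\chi+\varphi(0,h+\Delta h)-\varphi(0,h)].
$$

If $\sigma\ge\delta$, then $\beta=O(\varepsilon)$ throughout the lap. By (6.1), $d=h+\varepsilon f(\zeta,h)+O(\varepsilon^2)$, where
$$
f(\zeta,h):=\int_0^\zeta m(\zeta',h)\,d\zeta'+\varphi(\zeta,h)-\varphi(0,h).
$$
Substitution in (6.8) gives (6.7) with $q:=\int_0^1f\,\partial_hm\,d\zeta+G\,\partial_h\varphi(0,h)$. $\square$

The choice made at a saddle depends on the level up to a fraction of one lap's gain. The next lemma keeps this accuracy over $O(1/\varepsilon)$ laps.

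**Lemma 6.4.** *Let $G\ne0$ on $I$, and let $A$ be a primitive of $1/G$. There is a continuous function $P$ on $I$ such that the phase $\Xi:=A/\varepsilon+P$ has the following property. Let a locked robot cross $\Sigma$ at successive times $t_0,\dots,t_n$, at levels $h_k\in I$ with $\sigma(h_k)\ge M\varepsilon$. Then, uniformly over all such motions,*
$$
\Xi(h_n)-\Xi(h_0)=n+o(1),\qquad\varepsilon(t_n-t_0)=\int_{h_0}^{h_n}\frac LG\,dh+o(1). \tag{6.9}
$$

**Proof.** By (6.6), $h_{k+1}-h_k=\varepsilon G(h_k)[1+O(\sqrt\varepsilon)]$ and $t_{k+1}-t_k=L(h_k)+O(\sqrt\varepsilon)$. So the levels are monotone, with steps of order $\varepsilon$. The second formula follows by comparing a Riemann sum with its integral.

Put $e_k:=[A(\hat h_{k+1})-A(\hat h_k)]/\varepsilon-1$. Taylor's formula, (6.5) and (6.6) give $|e_k|\le K\varepsilon/\sqrt{\sigma(h_k)}$. On the set $\{\sigma\ge\delta\}$, formula (6.7) gives
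$$
e_k=\varepsilon q_1(h_k)+O(\varepsilon^2),\qquad q_1:=q/G-G'/2 .
$$
Comparing (6.6) with (6.7) shows that $|q|\le K/\sqrt\sigma$. So $q_1$ is integrable on $I$.

The terms $e_k$ with $\sigma(h_k)<\delta$ sum to $O(\sqrt\delta)$. Up to $o(1)$, the others form a Riemann sum for $q_1/G$. Letting $\varepsilon\to0$ and then $\delta\to0$, we get $\sum_{k<n}e_k=\int_{h_0}^{h_n}(q_1/G)\,dh+o(1)$. Since $A(\hat h)=A(h)+O(\varepsilon^2)$, it remains to take $P'=-q_1/G$. $\square$

### 6.3 Passage of a Saddle

In this subsection, the saddle is at the origin and has level $0$. Given one of its arms, choose Morse coordinates in which $D=\pm xy$ and the arm is $\{y=0,\ x>0\}$. Let $\varphi_0$ be the limit of $\varphi$ at the origin along this arm.

**Lemma 6.5.** *For every $U>0$ there are $X,\delta_0,K>0$ with the following property. Let the robot be locked at a point where $X\sqrt\varepsilon\le x\le\delta_0$ and $|d|\le U\varepsilon$. While $x$ remains in this range, the robot stays locked and moves in the direction of the arm with $|\dot x|\ge1/K$. Moreover,*
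$$
|\theta-\varphi_0|\le K\Big(x+\frac\varepsilon{x^2}\Big),\qquad
\frac{\big|\,d|_{x=x_2}-d|_{x=x_1}\big|}{\varepsilon}\le K\Big(x_2+\frac\varepsilon{x_1^2}\Big)\quad\text{for }x_1<x_2, \tag{6.10}
$$
*where the angle is taken modulo $2\pi$.*

**Proof.** Follow the robot while $|d|\le(U+1)\varepsilon$. Then $|y|/x=O(\varepsilon/x^2)$, and $\rho$ is comparable to $x$. So for large $X$ the robot stays locked, and $\beta=O(\varepsilon/x^2)$. Since $\nabla D=\pm x[\nabla y+(y/x)\nabla x]$, we have $\varphi-\varphi_0=O(x+\varepsilon/x^2)$. This proves the first inequality.

For large $X$ and small $\delta_0$, the velocity is thus nearly parallel to the arm, and so $|\dot x|\ge1/K$. The second inequality now follows from (6.1). Its right-hand side is less than $1$ for suitable $X$ and $\delta_0$, so the bound $|d|\le(U+1)\varepsilon$ is never violated. $\square$

Consider a sequence of motions with $\varepsilon\to0$, and a non-critical point $p\in\ell_i$. We say that the sequence is in the *state* $(i,w)$ at $p$ if the robot is locked at a point $p+o(1)$, and there
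$$
\frac d\varepsilon+\big(\text{length plus turning angle of }\ell_i\text{ from }p\text{ to its end}\big)\to u:=\kappa w .
$$
Thus $u$ is the predicted value of $d/\varepsilon$ on arrival at the saddle. By Lemma 6.1(b), the state is the same at all later points of the loop.

**Lemma 6.6.** *A state $(i,w)$ with $w\ne0$ is followed, after the saddle, by the state*
$$
F(i,w):=\begin{cases}(i,\;w+a_i)&\text{if }w>0,\\ (j,\;w+a_j+\pi),\quad j:=3-i,&\text{if }w<0,\end{cases} \tag{6.11}
$$
*at every non-critical point of the respective loop. The transition takes bounded time, during which the robot is within $o(1)$ of the saddle contour.*

**Proof.** It suffices to show that every subsequence has a further subsequence for which the claim holds. Rotate the axes so that $\varphi_0=0$ on the final arm of $\ell_i$. The quadratic part of $D$ is then given by (3.1).

For every small $\delta$, the robot passes $x=\delta$ on this arm with $d/\varepsilon=u+O(\delta)+o(1)$. By Lemma 6.5, it reaches $x=X\sqrt\varepsilon$ at some time $t_\varepsilon$. Take the branch of $\theta$ that is close to $0$ on the arm, and put
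$$
z_\varepsilon(s):=\mathbf r(t_\varepsilon+\sqrt\varepsilon\,s)/\sqrt\varepsilon,\qquad\theta_\varepsilon(s):=\theta(t_\varepsilon+\sqrt\varepsilon\,s).
$$
These functions are bounded at $s=0$ and satisfy
$$
z_\varepsilon'=\vec e(\theta_\varepsilon),\qquad\theta_\varepsilon'=\varepsilon^{-1/2}\big\langle\nabla D(\sqrt\varepsilon\,z_\varepsilon);\vec e(\theta_\varepsilon)\big\rangle-\sqrt\varepsilon .
$$
So a subsequence converges, locally uniformly on $\mathbb R$, to a solution $(z,\theta)$ of (3.2).

For each fixed $s<0$, Lemma 6.5 applies with $x/\sqrt\varepsilon\ge|s|/K$. In the limit, (6.10) gives $|\theta(s)|\le K/s^2$ and $|Q[z(s)]-u|\le K(\delta+1/s^2)$. Since $\delta$ is arbitrary, Theorem 3.1 applies. With $\Delta:=\Delta_{\operatorname{sgn}u}$, we obtain $\theta\to\Delta$ and $Q\to u+\Delta$ as $s\to+\infty$.

Next we show that the robot is locked again. Define $\rho,\beta,Y$ for the limit solution, using the field $Q$ and $\varepsilon:=1$. Inequality (6.3) remains valid for them. The direction of $z(s)$ tends to $\vec e(\Delta)$, which is the direction of a leaving arm. Hence $\rho\to\infty$ and $\beta\to0$, and (6.3) gives $Y\le7b$ for all large $s$. For any such fixed $s$ and small $\varepsilon$, the true robot is therefore locked near this leaving arm.

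By taking $s$ large, we make $x/\sqrt\varepsilon$ on this arm as large as desired, and $d/\varepsilon$ as close to $u+\Delta$ as desired. Lemma 6.5 carries the robot to $x=\delta$. Lemma 6.1(b) then carries it along the loop $\ell_k$ that begins with this arm. Letting $\varepsilon\to0$, and then $s\to\infty$ and $\delta\to0$, we see that $u$ is replaced by
$$
u+\Delta+L_k+\Theta_k .
$$
If $w>0$, then $\Delta=\Delta_\kappa$ and $k=i$. If $w<0$, then $\Delta=\Delta_\kappa+\kappa\pi$ and $k=3-i$. Now (4.2) gives (6.11). $\square$

Each step of $F$ shifts $w$ by an element of the countable group $W:=\mathbb Za_1+\mathbb Za_2+\mathbb Z\pi$. So an orbit that starts with $w\notin W$ never meets $w=0$.

An orbit *escapes along a single edge* $j$ if $a_j>0$ and the orbit reaches a state $(j,w)$ with $w>0$. It then stays on loop $j$, and $w\to+\infty$. An orbit *escapes along the double edge* if $w\to-\infty$. It then alternates between the loops, and $a_0<0$.

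**Lemma 6.7.** *If the saddle has an outgoing edge, then every orbit with $w\notin W$ escapes along an outgoing edge.*

**Proof.** Suppose that the orbit does not escape along a single edge. Then it changes loops infinitely often. Let $w_k<0$ be the successive values from which it does so.

From $w_k$, it arrives on a loop $j$ with the value $w_k+a_j+\pi$. If this value is negative, it equals $w_{k+1}$. If it is positive, then $a_j<0$, and the orbit descends to $w_{k+1}\in(a_j,0)$. In both cases $w_{k+1}\le w_k+a_j+\pi$, and so $w_{k+2}\le w_k+a_0$ by (4.2). If $a_0<0$, the orbit thus escapes along the double edge.

If $a_0>0$, some single edge is outgoing, say $a_1>0$. A positive arrival must occur, since otherwise $w_{k+2}=w_k+a_0$ for all $k$. It occurs on loop $2$, and $w_k+a_2+\pi>0$ implies that $a_2>-\pi$. Hence $w_{k+1}>-\pi$, and the next arrival on loop $1$ has the value $w_{k+1}+a_1+\pi>0$. This is an escape along edge $1$, contrary to our supposition. $\square$

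### 6.4 Completion of the Proofs

**Proof of Theorem 4.1.** Call the part of a route within one edge a *leg*. The routes from $C(\mathbf r_{\rm in})$ have finitely many legs in total. Fix a section $\Sigma$ for each of them. For each leg that ends at a saddle, also fix a phase $\Xi$; for the first leg, take $I$ with $D(\mathbf r_{\rm in})$ in its interior.

Take any sequence $\varepsilon\to0$. Pass to a subsequence along which the values of these phases at both ends of their legs converge modulo $1$. We shall show that, for all but countably many $\beta_0$, the conclusions hold for all small $\varepsilon$ in this subsequence. Since $\beta_0$ is uniformly distributed, the probability then tends to one along the subsequence. As the original sequence was arbitrary, this proves the theorem.

We say that the robot *enters* a leg if it is locked on $\Sigma$ at a level $h_0$ that tends to the initial level of the leg, with $\sigma(h_0)\ge M\varepsilon$. If the leg ends at a saddle, we also require that $\Xi(h_0)$ tend to a limit $\xi\in\mathbb R/\mathbb Z$.

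By Lemma 6.1, the robot enters the first leg in bounded time. If that leg ends at a saddle, then $\xi=\text{const}-\beta_0/G[D(\mathbf r_{\rm in})]$. So each value of $\xi$ comes from at most countably many $\beta_0$. We propagate this property along the route.

*A leg that ends at a saddle with an outgoing edge.* Let $h_S$ be the saddle level, and put $a_{\rm in}:=\kappa G(h_S)$. Choose a large negative number $\lambda$ congruent to $\xi-\lim\Xi(h_S)$ modulo $1$. By Lemma 6.3, the laps continue until $|h_n-h_S|<M\varepsilon$. By (6.9), one of the earlier crossings satisfies $\Xi(h_n)-\Xi(h_S)\to\lambda$. Since $P$ and $G$ are continuous at $h_S$, this means that $(h_n-h_S)/\varepsilon\to\lambda G(h_S)$. So the robot is in a state $(i,w)$, where $\ell_i$ is the loop met by $\Sigma$ and
$$
w=a_{\rm in}\lambda+\text{const}. \tag{6.12}
$$
We discard the countably many $\beta_0$ for which $w\in W$.

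By Lemmas 6.6 and 6.7, finitely many passages lead to a state $(i',w')$ on an orbit that is escaping along an outgoing edge. Here $w'\in w+W$, and we may take $|w'|$ as large as we wish. We may also take $\ell_{i'}$ to be the loop met by the section of that edge. So the robot enters the next leg, having spent bounded time near the saddle contour.

If the new leg also ends at a saddle, its entry phase converges to $\xi'=w'/a_{\rm out}+\text{const}$ modulo $1$, where $a_{\rm out}$ is the number $a_j$ of the outgoing edge. By (6.12), each $\xi'$ comes from at most countably many $\xi$, and hence from at most countably many $\beta_0$. This completes the induction step. By the second formula in (6.9), each such leg is traversed according to (4.1), up to $o(1)$ in slow time.

*A leg that tends to a zero $h_\infty$ of $G$.* Here $G'(h_\infty)<0$. Lemma 6.4 brings the robot, according to (4.1), into any given neighborhood of $h_\infty$. In a small neighborhood, (6.6) gives
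$$
|h_{k+1}-h_\infty|\le(1-\varepsilon/K)\,|h_k-h_\infty|+K\varepsilon^2 .
$$
So the robot stays there, and $\limsup_{t\to\infty}|d-h_\infty|=O(\varepsilon)$. This proves (i).

*A leg that ends at a twin summit.* By Lemmas 6.3 and 6.4, the robot comes within $O(\varepsilon)$ of the saddle level at a time $t_*$ with $\varepsilon t_*\to\tau_*$. By Lemma 4.1, the contours of the double edge near the saddle are hill contours longer than $2\pi$. They enclose the twin summit and shrink to it. Lemma 6.2, applied to two of them that are close enough to the saddle contour, proves (ii). $\square$

**Proof of Theorem 4.2.** (i) A closed curve of length $L$, together with its interior, has diameter at most $L/2$. If a route tends to a hill contour of length $2\pi>\Lambda$, this contour encloses $\mathbf r^0$ and so lies within distance $\pi$ of it. If a route ends at a twin summit, the contours just outside have lengths in $(2\pi,4\pi)$. So they enclose $\mathbf r^0$, and their interiors have diameter less than $2\pi$. There are finitely many routes, and so the first claim follows from Theorem 4.1 with small $\eta$.

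Near a false hill contour $C$ we have $G<0$, so (4.1) points outwards. Hence the routes that start in the exterior of $C$ stay at a positive distance from it in $\mathcal T$. By Theorem 4.1, the robot does not touch $C$ before $t_*$. After $t_*$ it is in the disc, which $C$ does not meet.

(ii) Take a false hill contour $C$ with $L>2\pi$. A slightly lower contour $C'$ of the same edge is also false, and Lemma 6.2 applies. $\square$

**Proof of Theorem 4.3.** By discarding an event of arbitrarily small probability, we may assume that $D(\mathbf r_{\rm in})$ lies in a compact interval of the open edge on which $G\neq0$. Let $h_0$ be the level of the first locked crossing of $\Sigma$. By Lemma 6.1, for almost every $(\mathbf r_{\rm in},\beta_0)$,
$$
\lambda_\varepsilon:=\Xi(h_0)-\Xi(h_S)=\frac{A[D(\mathbf r_{\rm in})]-A(h_S)}\varepsilon+c(\mathbf r_{\rm in},\beta_0)+o(1),
$$
where $c$ is measurable and independent of $\varepsilon$. The random variable $A[D(\mathbf r_{\rm in})]$ has a density. By the Riemann–Lebesgue lemma, $\mathbb E\exp(2\pi\mathrm i k\lambda_\varepsilon)\to0$ for every integer $k\ne0$. So $\lambda_\varepsilon$ is asymptotically uniform modulo $1$.

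The proof of Theorem 4.1 gives the following for any sequence of such motions. If $\lambda_\varepsilon\to\lambda$ modulo $1$ and the number (6.12) is not in $W$, then for small $\varepsilon$ the robot takes the edge along which the orbit of $(i,w)$ escapes.

Let $E$ be a compact set of such $\lambda$, all leading to one edge. By compactness, the robot takes this edge whenever $\varepsilon$ is small and $\lambda_\varepsilon$ lies in a sufficiently small fixed neighborhood of $E$. So the lower limit of the probability of this edge is at least the measure of $E$. This applies to both outgoing edges, and the exceptional values of $\lambda$ are countable. It therefore remains to compute the escape probabilities for $F$ when $w$ is uniform modulo $a_{\rm in}$. There are two cases.

*Both single edges are outgoing.* Then $a_1,a_2>0$, $a_{\rm in}=a_0$, and the orbit starts from a large negative $w$. It alternates between the loops until $w$ first becomes positive, gaining $a_j+\pi$ on each arrival on loop $j$. It escapes along edge $j$ if and only if one of these arrivals on loop $j$ falls in $(0,a_j+\pi)$. These arrivals are spaced by $a_0$ and are uniform modulo $a_0$. So the probability is $(a_j+\pi)/a_0$.

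*A single edge, say $1$, and the double edge are outgoing.* Then $a_1>0$, $a_0<0$, and $a_{\rm in}=a_2<-a_1-2\pi$. The orbit starts on loop $2$ from a large positive value. Its first negative value $w$ is uniform on $(a_2,0)$. If $w+a_1+\pi>0$, it escapes along edge $1$. Otherwise all later values are negative, since $a_0<0$, and it escapes along the double edge. So the probability of edge $1$ is $(a_1+\pi)/|a_2|$.

In the original units, both expressions become (4.3). $\square$
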